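# A short convergence proof for model-free finite-horizon optimal control of symmetric systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the theorem of Taghavian, Dörfler and Johansson that their model-free learning algorithm solves the finite-horizon linear-quadratic problem for externally symmetric systems from exact measurements. One exchange of integrals gives a formula for the change in cost. Two uses of this formula show that the iterates converge and that their limit is the unique optimal input. No optimality conditions, realization theory, existence theorem or contraction estimate are needed. The proof covers all step sizes $0<\alpha<2/(1+L)$, where $L$ is the weighted gain of the learning operator. This range contains the original one and cannot be enlarged in terms of $L$ alone.

## 1 Introduction

Finite-horizon linear-quadratic regulation is the problem

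$$
\begin{array}{rl}
\underset{u}{\text{minimize}} & J(u)=\frac12\int_0^{t_f} y(t)'Qy(t)+u(t)'Ru(t)\,dt\\[3pt]
\text{subject to} & \frac{d}{dt}x=Ax+Bu,\quad y=Cx+Du,\quad x(0)=x_0,
\end{array}
\tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t),y(t)\in\mathbb R^m$, $Q\succeq0$, $R\succ0$ and $0<t_f<\infty$. Its classical solution is computed from the model $(A,B,C,D)$. Taghavian, Dörfler and Johansson [1] showed that experiments can replace the model if the system is externally symmetric. Their algorithm records the output, plays it back into the system in reversed time, and corrects the input with the response. Their main theorem [1, Theorem 1] states that, with exact measurements and a step size below an explicit bound, the inputs converge to the optimal one from any initial guess. This paper gives a simpler proof of that theorem.

### 1.1 State-of-the-art

#### 1.1.1 The original proof

The only published proof known to us is the one in [1]. It has three parts. First, the optimal input is identified with the fixed point of a learning operator. This uses Pontryagin's principle, its sufficiency under convexity, and Willems' factorization of minimal symmetric realizations [2]. Second, an adjoint computation shows that the linear part of the learning operator is non-positive after a change of variables. Third, this sign is used to prove that the error recursion is a contraction. The existence of an optimal input is taken from the classical theory.

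#### 1.1.2 Gradient methods

Gradient methods have a long history in iterative learning control [3, 4]. It is also well known that a time-reversed experiment evaluates the adjoint of a single-input-single-output system; see [5, 6] and [7, Lemma 5]. The version with a signature matrix appears in the proof of [1, Lemma 2].

This identity makes the algorithm a gradient method for (1), so the proof in [1] can be shortened along textbook lines. One obtains a minimizer from a Hilbert-space existence theorem, derives the normal equation, and bounds the norm of the iteration operator. Polyak's analysis [8] offers another route: prove a geometric rate for the cost, then sum the step lengths to construct the minimizer.

We borrow the descent inequality from that analysis. We also use the fact that one gradient of a strongly convex function confines all points of lower cost to a ball. Bubeck, Lee and Singh [9] use this ball to locate the minimizer in their geometric descent method.

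### 1.2 Contributions

The algorithm is due to [1], and the ingredients just listed are known. Our contribution is to combine them into a proof that follows only the cost of the iterates. Their sublevel sets are nested and shrink to a point, as in Cantor's intersection theorem. That point is both the limit of the algorithm and the unique optimum. The complete proof consists of Proposition 1, Lemma 1 and Theorem 1, and differs from the arguments above as follows.

#### 1.2.1 Optimality conditions

The optimal input is neither assumed to exist nor characterized in advance. The longest part of the original proof, [1, Lemma 1], is therefore not needed. Symmetry enters only through the impulse response, so the realization need not be minimal.

#### 1.2.2 Contraction estimates

We use no estimate of the iteration operator, no fixed-point theorem and no convergence rate. The analytic tools are Fubini's theorem, the Cauchy–Schwarz inequality and the completeness of $\mathcal L_2$.

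#### 1.2.3 Step size

With $L$ defined in (7), the range in [1] is $0<\alpha<\min\{2/(1+L^2),1\}$. The present proof gives $0<\alpha<2/(1+L)$, which is strictly larger unless $L=1$, where the two agree.

### 1.3 Notation

A prime denotes transposition. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. The time reversal of a signal $v$ on $[0,t_f]$ is written $\hat v(t)=\mathcal Jv(t)=v(t_f-t)$. The identity operator is $\mathcal I$.

## 2 Preliminaries

The system in (1) has the transfer function $G(s)=C(sI-A)^{-1}B+D$. Its output is $y=\mathcal Gu+d_{x_0}$, where $d_{x_0}(t)=Ce^{At}x_0$ and

$$
\mathcal Gu(t)=Du(t)+\int_0^t h(t-\tau)u(\tau)\,d\tau,\qquad h(t)=Ce^{At}B. \tag{2}
$$

### 2.1 $\mathcal L_2^m(0,t_f)$

All signals belong to the Hilbert space $\mathcal L_2^m(0,t_f)$ with inner product $\langle u,v\rangle=\int_0^{t_f}u(t)'v(t)\,dt$. Its norm and the induced operator norm are denoted by $\Vert\cdot\Vert_{2,t_f}$. Since $h$ is bounded on $[0,t_f]$, the operator $\mathcal G$ is bounded by the Cauchy–Schwarz inequality.

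For $W\in\{Q,R\}$ we write $\langle u,v\rangle_W=\langle Wu,v\rangle$ and $\Vert v\Vert_W=\Vert W^{1/2}v\Vert_{2,t_f}$. Then $\Vert\cdot\Vert_Q$ is a seminorm, and $\Vert\cdot\Vert_R$ is a norm equivalent to $\Vert\cdot\Vert_{2,t_f}$.

### 2.2 Problem statement

Problem (1) asks for a minimizer in $\mathcal L_2^m(0,t_f)$ of the continuous, non-negative function

$$
J(u)=\tfrac12\Vert\mathcal Gu+d_{x_0}\Vert_Q^2+\tfrac12\Vert u\Vert_R^2. \tag{3}
$$

As in [1], there is one hypothesis on the system, called external symmetry.

**Assumption 1.** The identity $\Sigma_eG(s)'=G(s)\Sigma_e$ holds for a given signature matrix $\Sigma_e$.

## 3 Symmetric systems

We only need Assumption 1 restated in the time domain.

**Proposition 1.** *Under Assumption 1, $\Sigma_eD\Sigma_e=D'$ and $\Sigma_eh(t)\Sigma_e=h(t)'$ for all $t$.*

*Proof.* For large $|s|$ we have $G(s)=D+\sum_{j\ge0}CA^jB\,s^{-j-1}$. Comparing coefficients in $\Sigma_eG(s)\Sigma_e=G(s)'$ gives $\Sigma_eM\Sigma_e=M'$ for $M=D$ and for every $M=CA^jB$. The same then holds for $h(t)=\sum_{j\ge0}CA^jB\,t^j/j!$. $\square$

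## 4 Main results

The learning operator $\mathcal T$ of [1] is evaluated by two experiments, the first starting from $x_0$ and the second from rest:

$$
y=\mathcal Gu+d_{x_0},\qquad \hat w=\mathcal G\Sigma_eQ\hat y,\qquad \mathcal T(u)=-R^{-1}\Sigma_ew. \tag{4}
$$

It is affine, and for $x_0=0$ it reduces to its linear part, the bounded operator

$$
\mathcal S=-R^{-1}\Sigma_e\mathcal J\mathcal G\Sigma_eQ\mathcal J\mathcal G.
$$

The following lemma is the time-reversal identity of Section 1.1.2.

**Lemma 1.** *Under Assumption 1, for all $x_0\in\mathbb R^n$ and $u,v\in\mathcal L_2^m(0,t_f)$,*

$$
\langle\mathcal Gu+d_{x_0},\mathcal Gv\rangle_Q=-\langle\mathcal T(u),v\rangle_R. \tag{5}
$$

*Proof.* Take $y$ and $w$ from (4) and put $z=Qy$. By (2), Proposition 1 and the substitution $t=t_f-\sigma$,

$$
\begin{aligned}
\Sigma_ew(\tau)&=\Sigma_eD\Sigma_ez(\tau)+\int_0^{t_f-\tau}\Sigma_eh(t_f-\tau-\sigma)\Sigma_e\,z(t_f-\sigma)\,d\sigma\\
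&=D'z(\tau)+\int_\tau^{t_f}h(t-\tau)'z(t)\,dt.
\end{aligned}
$$

Take the inner product with $v$ and exchange the integrals, which is allowed because $h$ is bounded and $z,v$ are integrable. This gives

$$
\langle\Sigma_ew,v\rangle=\int_0^{t_f}z(t)'\Bigl(Dv(t)+\int_0^th(t-\tau)v(\tau)\,d\tau\Bigr)dt=\langle y,\mathcal Gv\rangle_Q.
$$

Since $\Sigma_ew=-R\,\mathcal T(u)$, this is (5). $\square$

We state the algorithm without its stopping test, as the theorem concerns the whole sequence of iterates.

**Algorithm 1** (from [1]). Given an input $u_0$ and a step size $\alpha>0$, repeat for $k=0,1,2,\dots$:

1. Measure $\mathcal T(u_k)$ by the two experiments (4).
2. Form the residual and the next input,

$$
r_k=\mathcal T(u_k)-u_k,\qquad u_{k+1}=u_k+\alpha r_k. \tag{6}
$$

The admissible step sizes depend on

$$
L=\Vert R^{1/2}\mathcal SR^{-1/2}\Vert_{2,t_f}, \tag{7}
$$

which is the operator norm of $\mathcal S$ with respect to $\Vert\cdot\Vert_R$.

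**Theorem 1.** *Under Assumption 1, let $t_f<\infty$, $u_0\in\mathcal L_2^m(0,t_f)$ and $0<\alpha<2/(1+L)$. Then the iterates of Algorithm 1 converge in $\mathcal L_2^m(0,t_f)$, and their limit $u^\star$ is the unique optimal solution of (1).*

This contains [1, Theorem 1], which assumes $0<\alpha<\min\{\bar\alpha,1\}$ with $\bar\alpha=2/(1+L^2)$. Indeed, $\min\{\bar\alpha,1\}=2/(1+\max\{L^2,1\})\le2/(1+L)$.

*Proof.* Expanding the squares in (3) and applying (5) to the cross term gives, for all $u$ and $v$,

$$
2J(u+v)-2J(u)=\Vert\mathcal Gv\Vert_Q^2+\Vert v\Vert_R^2-2\langle\mathcal T(u)-u,v\rangle_R. \tag{8}
$$

*The residuals tend to zero.* Identity (5) with $x_0=0$ and $u=v$ gives $\Vert\mathcal Gv\Vert_Q^2=-\langle\mathcal Sv,v\rangle_R\le L\Vert v\Vert_R^2$. Hence (8) with $u=u_k$ and $v=\alpha r_k$ yields

$$
2J(u_{k+1})-2J(u_k)\le-c\,\Vert r_k\Vert_R^2,\qquad c=\alpha\bigl(2-\alpha(1+L)\bigr)>0. \tag{9}
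$$

The costs $J(u_k)$ are non-increasing and non-negative, so they converge. Therefore $r_k\to0$.

*Inputs that cost no more than $u_k$ are close to $u_k$.* If $J(u_k+v)\le J(u_k)$, then (8) gives $\Vert v\Vert_R^2\le2\langle r_k,v\rangle_R\le2\Vert r_k\Vert_R\Vert v\Vert_R$. Thus, for every input $u$,

$$
J(u)\le J(u_k)\quad\Longrightarrow\quad\Vert u-u_k\Vert_R\le2\Vert r_k\Vert_R. \tag{10}
$$

This applies to all $u=u_l$ with $l\ge k$, so the iterates form a Cauchy sequence. By continuity of $J$, their limit $u^\star$ satisfies $J(u^\star)\le J(u_k)$ for all $k$. If now $J(u)\le J(u^\star)$, then (10) applies to $u$ for every $k$, and so $u=\lim_k u_k=u^\star$. Every other input therefore costs strictly more than $u^\star$. $\square$

The following remarks hold under the hypotheses of Theorem 1 and are not needed for its proof.

**Remark 1 (Convergence rate).** Since $r_k\to0$, we have $\mathcal T(u^\star)=u^\star$. Put $\delta_k=2J(u_k)-2J(u^\star)$. Apply (8) first with $(u,v)=(u^\star,u_k-u^\star)$ and then with $(u,v)=(u_k,u^\star-u_k)$. Since $2\langle r_k,v\rangle_R-\Vert v\Vert_R^2\le\Vert r_k\Vert_R^2$, we obtain

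$$
\Vert u_k-u^\star\Vert_R^2\le\delta_k\le\Vert r_k\Vert_R^2. \tag{11}
$$

Now (9) gives $\delta_{k+1}\le(1-c)\delta_k$, where $1-c=(1-\alpha)^2+\alpha^2L\in[0,1)$. The convergence is therefore linear, with $\Vert u_k-u^\star\Vert_R^2\le(1-c)^k\delta_0$.

**Remark 2 (Stopping test).** By (6) and (11), $\Vert u_k-u^\star\Vert_R\le\Vert u_{k+1}-u_k\Vert_R/\alpha$. Stopping when consecutive inputs are close, as is done in [1], thus certifies the error without any knowledge of the model.

**Remark 3 (Contraction).** The contraction property proved in [1] can be recovered afterwards. We have $u_{k+1}-u^\star=\mathcal N(u_k-u^\star)$ with $\mathcal N=(1-\alpha)\mathcal I+\alpha\mathcal S$. By (5) with $x_0=0$, the operator $\mathcal N$ is self-adjoint for $\langle\cdot,\cdot\rangle_R$, and its quadratic form on unit vectors lies in $[1-\alpha(1+L),\,1-\alpha]$. The norm of a bounded self-adjoint operator is the supremum of the absolute value of that form, so

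$$
\Vert R^{1/2}\mathcal NR^{-1/2}\Vert_{2,t_f}\le\max\{|1-\alpha|,\,|1-\alpha(1+L)|\}<1.
$$

The left-hand side is the convergence factor in [1, Remark 3].

## 5 Example

The step-size bound in Theorem 1 is already sharp for an integrator. Let $\frac{d}{dt}x=u$, $y=x$, $x_0=0$ and $Q=R=\Sigma_e=1$. Then $u^\star=0$ and

$$
\mathcal T(v)(t)=\mathcal Sv(t)=-\int_t^{t_f}\!\int_0^\sigma v(\tau)\,d\tau\,d\sigma.
$$

The functions $\phi_j(t)=\cos\omega_jt$, with $\omega_j=(2j+1)\pi/(2t_f)$ and $j\ge0$, form an orthogonal basis of $\mathcal L_2^1(0,t_f)$. Direct integration gives $\mathcal S\phi_j=-\omega_j^{-2}\phi_j$, and hence $L=4t_f^2/\pi^2$. Starting from $u_0=\phi_0$, the iterates are

$$
u_k=\bigl(1-\alpha(1+L)\bigr)^k\phi_0,
$$

and they fail to converge whenever $\alpha\ge2/(1+L)$. Every $L>0$ occurs for some horizon $t_f$. For $L=0$, take $Q=0$ instead, and the same formula for $u_k$ holds.

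For instance, $t_f=5\pi$ gives $L=100$. Theorem 1 then allows $\alpha<2/101$, whereas the bound in [1] is $\alpha<2/10001$.

## 6 Conclusion

For externally symmetric systems on a finite horizon and with exact measurements, the convergence theorem of [1] follows from the single cost formula (8). The formula shows that the residuals tend to zero and that each residual bounds the size of the current sublevel set. Existence, uniqueness and convergence then follow together for all $0<\alpha<2/(1+L)$. The further results of [1] on measurement noise, random initialization and infinite horizons have not been treated here.
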